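# Bounds on the Length of Cutting-Plane Proofs in the 0/1-Cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Chvátal rank of a polytope in the $n$-dimensional 0/1-cube is polynomial in $n$, but the rank counts only rounds of cuts. We count the cuts themselves. Every inequality valid for the integer hull of a rational polytope in the cube has a Gomory–Chvátal proof of length at most $2^n+O(\gamma^n)$ and depth $O(n^2)$, where $\gamma<2$ is an absolute constant. Length $2^n$ is sometimes necessary.

For the same polytopes, every split cut follows from $O(n^2)$ Gomory–Chvátal cuts, whatever its coefficients, and this order is best possible. Consequently, a branch-and-cut proof with $s\geqslant1$ steps that branches on variables and adds split cuts can be replaced by a Gomory–Chvátal proof of length $O(n^2s)$.

## 1. Introduction

Let $Ax\leqslant b$ be a rational system that includes the bounds $0\leqslant x\leqslant 1$. Let $P\subseteq[0,1]^n$ be its solution set and $P_I$ the convex hull of its integer solutions. Following Chvátal [3], a *cutting-plane proof* of $cx\leqslant\delta$ is a list

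$$c_1x\leqslant\delta_1,\ \dots,\ c_mx\leqslant\delta_m \tag{1}$$

with integral vectors $c_i$ that ends with $cx\leqslant\delta$ and obeys the following rule. For each $i$, some nonnegative combination of $Ax\leqslant b$ and the earlier members of the list reads $c_ix\leqslant\delta_i'$, where $\lfloor\delta_i'\rfloor\leqslant\delta_i$. The *length* of the proof is $m$. Its *depth* is the largest number of members in a chain in which each is used to derive the next.

The worst-case depth is now understood. Eisenbrand and Schulz [14] bounded it by $O(n^2\log n)$, Rothvoß and Sanità [21] showed that it can be $\Omega(n^2)$, and Del Pia [12] proved the matching bound $O(n^2)$. The question with which [14] begins, however, concerns length. It is approached there through the following theorem.

**Theorem 1.1 (Chvátal, Cook, and Hartmann [4]).** *If an integral system in $n\geqslant 2$ variables has an integer solution, then an inequality with a proof of depth $d$ has a proof of length at most $(n^{d+1}-1)/(n-1)$.*

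Even with the optimal depth bound, this gives only $2^{O(n^2\log n)}$, whereas the lower bound in [4] is of order $2^n/n$. A more direct method lowers the right-hand side of $cx$ one unit at a time and refutes each face that it meets. This takes $O(2^n\|c\|_1)$ cuts, and facets of 0/1-polytopes can have coefficients of size $n^{\Theta(n)}$.

Large coefficients also stand in the way of comparing Gomory–Chvátal cuts with the other tools of integer programming, such as branching and split cuts. Outside the cube, no comparison in terms of the dimension is possible. For the triangle with vertices $(0,0)$, $(1,0)$, $(1/2,t)$, one branching step proves $x_2\leqslant0$, while the depth of this inequality grows linearly with $t$. We show that inside the cube the coefficients do not matter.

**Main Results.** First, we prove a geometric statement (Theorem 3.4). Given any half space, the cube can be cut down to a subset of it in $O(n^2)$ steps. Each step moves an integral hyperplane by one unit, and every face that has to be removed lies strictly outside the half space. The bound does not depend on the coefficients.

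Second, we draw the consequences for individual polytopes in the cube. For integral $c$ and $\delta$, proving $cx\leqslant\delta$ takes at most $O(n^2)$ times as many cuts as refuting $cx\geqslant\delta+1$ (Corollary 4.2). Every split cut follows from $O(n^2)$ Gomory–Chvátal cuts (Corollary 4.3). This covers lift-and-project cuts, mixed-integer rounding cuts, and Gomory mixed-integer cuts [7, 8]. Branch-and-cut with variable branching and split cuts is simulated with $O(n^2)$ cuts per step (Theorem 4.4). In none of these statements can $n^2$ be replaced by a function of smaller order. As an application, every valid inequality for the $q$-city traveling salesperson polytope has a proof of length $O(q^72^q)$ from the subtour relaxation.

Third, we determine the worst-case length. Let $L(n)$ be the least number such that, for every system as above, every inequality with integral left-hand side that is valid for $P_I$ has a proof of length at most $L(n)$. Then

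$$2^n\ \leqslant\ L(n)\ \leqslant\ 2^n+O(\gamma^n)\qquad\text{for some }\gamma<2 .$$

The upper bound is achieved by proofs of depth $O(n^2)$, so the worst-case bounds for length and depth can be met simultaneously. There is also a version for each fixed inequality. If $\nu$ points of $\{0,1\}^n$ violate it, then its worst-case length over all polytopes in the cube lies between $\nu$ and $\nu+O(2^n/\sqrt n)$ (Theorems 5.3 and 6.1).

**Related Work.** Moving a hyperplane by refuting successive faces goes back to Chvátal [3] and Schrijver [22]. Cook, Coullard, and Turán [5] used it to bound the length of proofs of infeasibility. Dadush and Tiwari [9] and Fleming et al. [16] used it to turn branching proofs into cutting-plane proofs, at a cost that depends on the number of hyperplanes enumerated or on the size of the coefficients.

Basu et al. [1] showed that, for 0/1 problems, cuts from variable disjunctions are at least as efficient as branching on those disjunctions. Such cuts are split cuts, and in general not Gomory–Chvátal cuts. Dash [10, 11] extended Pudlák's exponential lower bound [20] to branch-and-cut proofs and to split cuts. By Theorem 4.4, every lower bound on the length of Gomory–Chvátal proofs in the cube transfers to variable branching with split cuts, at the loss of a factor $O(n^2)$.

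We take the scaling of the normal vector, and the simultaneous treatment of the faces of the cube, from [2, 14]. Ordinary bit scaling in Lemma 3.1 would already give the simulations with a factor $O(n\log(2+\|c\|_\infty))$, and hence $L(n)\leqslant 2^nn^{O(1)}$. Rothvoß and Sanità [21] suggested that Diophantine approximation might remove the logarithm from the rank bound. Lemma 3.2 is an estimate of this kind. We claim no novelty for that idea, nor for the depth bound by itself, which is Del Pia's theorem [12]. The skipping of scales in Lemma 3.3 is in the spirit of Frank and Tardos [17].

Section 2 fixes the notation, and Section 3 proves the geometric statement. The simulations follow in Section 4, the upper bound on the length in Section 5, and the lower bounds in Section 6.

## 2. Preliminaries

All polytopes are rational and may be empty. Put $N=n+1$. We identify an affine function $f(x)=f_0+f_1x_1+\dots+f_nx_n$ with its coefficient vector in $\mathbb R^N$, and call it *integral* if this vector is. The $\ell_1$-norm of the vector is denoted by $\|f\|$, so that $|f(x)|\leqslant\|f\|$ on the cube. We write $(f\leqslant0)$ for the set on which $f$ is nonpositive, and similarly for other relations. Logarithms are binary.

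A *cut* for a polytope $Q$ is an integral affine function $g$ with $g<1$ on $Q$. A *derivation* from $Q$ is a sequence of finite sets $R_1,\dots,R_d$ such that each member of $R_t$ is a cut for $Q_{t-1}$, where

$$Q_0=Q,\qquad Q_t=\{x\in Q_{t-1}\mid g(x)\leqslant0\text{ for all }g\in R_t\}.$$

Its *length* is $\sum_t|R_t|$, its *depth* is $d$, and its *result* is $Q_d$. It *establishes* each inequality valid for $Q_d$. It is a *refutation* if $Q_d=\emptyset$.

By Farkas' Lemma, a derivation from $P$ that establishes $cx\leqslant\delta$ becomes a cutting-plane proof when this inequality is appended. Length and depth grow by at most one. Conversely, the functions $c_ix-\lfloor\delta_i\rfloor$ from (1), taken one per round, form a derivation.

A derivation from $Q$ is also a derivation from any polytope contained in $Q$. Hence several derivations from $Q$ can be *merged* round by round. The length is then at most the sum of the lengths, the depth is the maximum of the depths, and the result is the intersection of the results.

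The next two lemmas are well known [5, 22].

**Lemma 2.1.** *Let $h$ be integral with $h\leqslant0$ on $Q$. For every derivation from $Q\cap(h=0)$ there is a derivation from $Q$, of no greater length or depth, whose result meets $(h=0)$ exactly in the result of the given one.*

**Proof.** Let $g$ be a cut for $Q\cap(h=0)$. For a large integer $M$, the function $g+Mh$ is less than 1 at every vertex of $Q$. It is therefore a cut for $Q$, and it agrees with $g$ on $(h=0)$. Apply this round by round. ∎

We refer to this operation as *lifting*. It applies to $Q\cap F$ whenever $Q\subseteq[0,1]^n$ and $F$ is a face of the cube. If $F$ has dimension $j$, we may treat $Q\cap F$ as a polytope in $[0,1]^j$.

**Lemma 2.2.** *A polytope $Q\subseteq[0,1]^j$ without integer points has a refutation of length at most $2^j-1$ and depth at most $j$.*

**Proof.** If $j=0$, then $Q$ is empty. Otherwise, lift and merge refutations of $Q\cap(x_j=0)$ and $Q\cap(x_j=1)$. The result satisfies $0<x_j<1$, so the single cut $x_j$ refutes it. ∎

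## 3. Peeling the Cube Down to a Half Space

Fix an affine function $\ell$ with real coefficients. For integral affine functions $f_1,\dots,f_m$, let $K_0=[0,1]^n$ and $K_i=K_{i-1}\cap(f_i\leqslant0)$. We call the sequence *admissible* if, for every $i$,

$$f_i\leqslant1\ \text{ on }K_{i-1},\qquad\text{and}\qquad \ell>0\ \text{ on }K_{i-1}\cap(f_i=1). \tag{2}$$

In particular, a cut for $K_m$ may always be appended. The *excess* of the sequence is $\max\{\ell(x)\mid x\in K_m\}$, or $-\infty$ if $K_m$ is empty. A *peeling* for $\ell$ is an admissible sequence with excess at most 0.

An integral approximation to a multiple of $\ell$ can be used to lower the excess.

**Lemma 3.1.** *Let $G\geqslant0$ and $\theta>0$, and let $w$ be integral with $\|w-\theta\ell\|\leqslant r$. An admissible sequence with excess at most $G$ can be extended by at most $\theta G+2$ functions to one with excess at most $2r/\theta$.*

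**Proof.** On the current polytope, $w\leqslant\theta G+r$. Put $p=\lfloor\theta G+r\rfloor$ and $q=\lfloor r\rfloor$, and append

$$w-p,\quad w-(p-1),\quad\dots,\quad w-q .$$

The first of these functions is a cut. Each later one is at most 1 because of its predecessor. Where it equals 1 we have $w\geqslant q+1>r$, and so $\theta\ell\geqslant w-r>0$. Thus (2) holds. At the end $\theta\ell\leqslant w+r\leqslant2r$, and $p-q+1\leqslant\theta G+2$ functions were used. ∎

For $k\in\mathbb Z$, the best approximation error at *scale* $k$ is

$$r_k=\min\{\|w-\theta\ell\|\ \mid\ w\in\mathbb Z^N,\ 2^k\leqslant\theta\leqslant2^{k+1}\}.$$

Rounding each coefficient shows that $r_k\leqslant N/2$.

**Lemma 3.2.** *For $0<r\leqslant N/2$, at most $2N\log(N/r)$ integers $k$ satisfy $r_k>r$. Consequently, $\sum_{k\in\mathbb Z}r_k\leqslant\frac52N^2$.*

**Proof.** Let $J$ be a finite set of such integers, all of the same parity. For $I\subseteq J$ put $t_I=\sum_{k\in I}3\cdot2^{k-1}$. Suppose $I\neq I'$, and let $k$ be the largest element of their symmetric difference. Then $|t_I-t_{I'}|$ differs from $3\cdot2^{k-1}$ by at most

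$$3\cdot2^{k-1}\left(\tfrac14+\tfrac1{16}+\cdots\right)=2^{k-1},$$

and therefore lies in $[2^k,2^{k+1}]$.

It follows that the points $t_I\ell$ have pairwise $\ell_1$-distance greater than $r$ in the torus $\mathbb R^N/\mathbb Z^N$. The cubes of side $r/N$ centered at these points are disjoint. Comparing volumes gives $2^{|J|}(r/N)^N\leqslant1$. Adding the two parity classes proves the first claim. For the second,

$$\sum_kr_k\leqslant\int_0^{N/2}2N\log(N/r)\,dr=\Big(1+\frac1{\ln2}\Big)N^2 .\qquad∎$$

Each use of Lemma 3.1 costs at least one function, however good the approximation is. To obtain a bound independent of $\ell$, we must skip most scales altogether. Let $U_k$ be the linear span of all $w\in\mathbb Z^N$ such that

$$\|w-t\ell\|\leqslant\frac1{4N}\quad\text{for some real $t$ with }|t|\leqslant\frac{2^k}{16N^2}. \tag{3}$$

Then $U_k\subseteq U_{k+1}$. Put $D_k=\min\{\|\ell-u\|\mid u\in U_k\}$.

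**Lemma 3.3.** *Suppose $D_k\leqslant2^{-k-1}$. An admissible sequence with excess at most $2N\cdot2^{-k}$ can be extended by at most $N+1$ functions to one with excess at most $D_k$.*

**Proof.** Let $\theta=2^k/(16N^2)$. Choose a basis $b_1,\dots,b_d$ of $U_k$ among the vectors in (3), and write $b_i=t_i\ell+e_i$ with $|t_i|\leqslant\theta$ and $\|e_i\|\leqslant1/(4N)$. Choose $u\in U_k$ with $\|\ell-u\|=D_k$, and write $N\theta u=\sum_i\mu_ib_i$.

The vector $\mu$ lies in a unit cube with integral vertices. By Carathéodory's theorem, it is a convex combination of at most $d+1$ vectors $z\in\mathbb Z^d$ with $|z_i-\mu_i|\leqslant1$ for all $i$. For each of them,

$$w_z=\sum_iz_ib_i=N\theta u+\sum_i(z_i-\mu_i)b_i$$

is integral. It has the form $\tau\ell+e$, where

$$\tau=N\theta+\sum_i(z_i-\mu_i)t_i\in[0,2N\theta],\qquad \|e\|\leqslant N\theta D_k+\frac d{4N}\leqslant\frac1{32}+\frac14 .$$

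On the current polytope, $\tau\ell\leqslant2N\theta\cdot2N2^{-k}=1/4$. Hence every $w_z$ is a cut, and we append them all. Since $N\theta u$ is a convex combination of the $w_z$, the new polytope satisfies $u\leqslant0$, and thus $\ell\leqslant D_k$. ∎

**Theorem 3.4.** *Every affine function on $\mathbb R^n$ has a peeling with at most $21N^2+O(N\log N)$ members.*

**Proof.** Say that an admissible sequence *reaches* scale $k$ if its excess is at most $(2r_k+1)2^{-k}$. This quantity is at most $2N\cdot 2^{-k}$. The empty sequence reaches any scale $k$ with $2^k\|\ell\|\leqslant1$. Starting from such a scale, we repeat the following step.

*Case 1: $D_k\leqslant2^{-k-1}$.* Apply Lemma 3.3. If $D_k=0$, we have a peeling and stop. Otherwise let $k'$ be the largest integer with $D_k\leqslant2^{-k'}$. Then $k'>k$, the sequence reaches scale $k'$, and we continue from there.

*Case 2: $D_k>2^{-k-1}$.* Apply Lemma 3.1 with a pair $(w,\theta)$ that attains $r_{k+1}$. Since $2^{k+1}\leqslant\theta\leqslant2^{k+2}$, this adds at most $8r_k+6$ functions. The sequence now reaches scale $k+1$, and we continue from there.

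The scale increases in every step. After Case 1 has occurred at $k$, every later scale $k''$ satisfies $D_k>2^{-k''-1}$. So Case 1 cannot recur with the same subspace. The subspaces form a chain in $\mathbb R^N$. Thus Case 1 occurs at most $N+1$ times and contributes at most $(N+1)^2$ functions.

Next we count the scales at which Case 2 occurs. By Lemma 3.2, at most $2N\log(4N^2)$ of them have $r_k>1/(4N)$. For any other such scale, let $(w,\theta)$ attain $r_k$. Then $w\notin U_k$, for otherwise

$$D_k\leqslant\|\ell-w/\theta\|\leqslant\frac{2^{-k}}{4N}\leqslant2^{-k-1}.$$

On the other hand, $\theta\leqslant2^{k+1}$ implies $w\in U_{k+p}$ for $p=\lceil\log(32N^2)\rceil$. So $U_k\neq U_{k+p}$. The chain increases at most $N$ times, and hence this holds for at most $Np$ values of $k$.

Therefore Case 2 occurs $O(N\log N)$ times, and the process stops. By Lemma 3.2, Case 2 contributes at most $20N^2+O(N\log N)$ functions. ∎

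From now on, $m(n)$ is the least number such that every affine function on $\mathbb R^n$ has a peeling with at most $m(n)$ members. We have shown that $m(n)=O(n^2)$.

## 4. Simulating Stronger Proofs

### 4.1. From Refutations to Proofs

**Theorem 4.1.** *Let $Q\subseteq[0,1]^n$ be a polytope and $\ell$ an affine function. Suppose that every polytope contained in $Q\cap(\ell>0)$ has a refutation of length at most $S$. Then a derivation from $Q$ of length at most $m(n)(S+1)$ establishes $\ell\leqslant0$.*

**Proof.** Take a peeling $f_1,\dots,f_m$ for $\ell$ with $m\leqslant m(n)$. Suppose that the result $R$ obtained so far is contained in $K_{i-1}$. By (2), $f_i-1\leqslant0$ is valid for $R$, and the face $R\cap(f_i=1)$ lies in $Q\cap(\ell>0)$. Refute this face and lift the refutation. The new result satisfies $f_i<1$, so one more cut brings us into $K_i$. After $m$ such steps the result is contained in $K_m\subseteq(\ell\leqslant0)$. ∎

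**Corollary 4.2.** *Let $c$ and $\delta$ be integral. If $0\leqslant-1$ has a proof of length $\lambda$ from $Ax\leqslant b$, $cx\geqslant\delta+1$, then $cx\leqslant\delta$ has a proof of length at most $(m(n)+1)\lambda$ from $Ax\leqslant b$.*

**Proof.** Put $\ell=cx-\delta-1$. The first $\lambda-1$ members of the given proof refute $P\cap(\ell\geqslant0)$. Theorem 4.1 establishes $\ell\leqslant0$ with at most $m(n)\lambda$ cuts. Refuting the face $(\ell=0)$ and lifting takes at most $\lambda-1$ more. Then $cx-\delta$ is a cut. ∎

### 4.2. Split Cuts and Branch-and-Cut

A rational inequality $\ell\leqslant0$ is a *split cut* for $Q$ if, for some integral affine function $\pi$, it is valid for both $Q\cap(\pi\leqslant0)$ and $Q\cap(\pi\geqslant1)$ [7]. Every Gomory–Chvátal cut is a split cut.

**Corollary 4.3.** *Every split cut for a polytope $Q\subseteq[0,1]^n$ is established by a derivation from $Q$ of length at most $2m(n)$.*

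**Proof.** On $Q\cap(\ell>0)$ we have $0<\pi<1$. The single cut $\pi$ therefore refutes every polytope in this set, and Theorem 4.1 applies with $S=1$. ∎

*Branch-and-cut proofs* of a rational inequality $\ell\leqslant0$ from $Q\subseteq[0,1]^n$ are defined recursively.

- If $\ell\leqslant0$ is valid for $Q$, there is a proof with no steps.
- If $g\leqslant0$ is a split cut for $Q$, a proof with $s$ steps from $Q\cap(g\leqslant0)$ gives a proof with $s+1$ steps from $Q$.
- Proofs with $s_0$ and $s_1$ steps from $Q\cap(x_j=0)$ and $Q\cap(x_j=1)$ give a proof with $s_0+s_1+1$ steps from $Q$.

Cuts may thus be local to a subproblem, and their coefficients are unrestricted.

**Theorem 4.4.** *If $\ell\leqslant0$ has a branch-and-cut proof with $s$ steps from $Q\subseteq[0,1]^n$, then a derivation from $Q$ of length at most $2m(n)s$ establishes it.*

**Proof.** We use induction on $s$, the case $s=0$ being trivial. If the first step adds a split cut, establish that cut by Corollary 4.3. The result lies in $Q\cap(g\leqslant0)$, and the induction hypothesis supplies the rest.

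If the first step branches on $x_j$, lift and merge the two derivations given by the induction hypothesis. For their result, $\ell\leqslant0$ is a split cut with $\pi=x_j$. Apply Corollary 4.3 once more. ∎

### 4.3. The Traveling Salesperson Problem

An inequality established on a face can be reused, so cutting planes can also follow a dynamic program. We illustrate this with the recursion of Held and Karp [18].

Consider $q\geqslant3$ cities. For a nonempty proper subset $S$ of them, let $E(S)$ be the set of edges inside $S$, and put $h_S(x)=x(E(S))-|S|+1$. The *subtour relaxation* consists of the bounds $0\leqslant x\leqslant1$, the degree equations, and the inequalities $h_S\leqslant0$. Lower bounds of the form $2^{\Omega(q)}$ are known for the length of proofs from this system [4, 6].

**Proposition 4.5.** *Every inequality with integral left-hand side that is valid for all tours has a cutting-plane proof of length $O(q^72^q)$ from the subtour relaxation.*

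**Proof.** It suffices to prove that $cx$ is at least the minimum cost of a tour. For distinct $r,v\in S$, let $D(S,r,v)$ be the minimum cost of a path from $r$ to $v$ with vertex set $S$. Let $F(S,r,v)$ be the face of the relaxation on which $h_S=h_{S-r}=h_{S-v}=0$. In order of increasing $|S|$, we establish

$$\sum_{e\in E(S)}c_ex_e\geqslant D(S,r,v) \tag{4}$$

on what remains of this face, and lift the derivation. For $|S|=2$ no cut is needed.

Let $|S|\geqslant3$. On $F(S,r,v)$, the edges from $v$ to $S-v$ have total weight 1. Branch on these edges one at a time until one of them is set to 1. The leaf where all are 0 is empty. At a leaf with $x_{uv}=1$, the others vanish.

If $u=r$, then $h_{S-v-r}=1$, so the leaf is empty. If $u\neq r$, then $h_{S-v-r}=0$. Moreover, the degree equation at $u$ gives $h_{S-v-u}\geqslant0$. Hence the leaf lies in $F(S-v,r,u)$, and (4) follows from $D(S-v,r,u)+c_{uv}\geqslant D(S,r,v)$. By Theorem 4.4, each of the at most $q^22^q$ triples costs $O(q^5)$ cuts.

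Finally, fix a city $z$ and let $S$ consist of all other cities. Branch on the edges at $z$ until two are set to 1. There are $O(q^2)$ leaves. Each nonempty one has $x_{zr}=x_{zv}=1$ for some $r,v$, and lies in $F(S,r,v)$ by the degree equations. There (4) gives the desired bound, and Theorem 4.4 completes the proof. ∎

## 5. A New Upper Bound on the Length

Theorem 4.4, applied to complete enumeration, gives length $O(n^22^n)$. To remove the factor $n^2$, we use two facts. Most nodes of the enumeration tree have few free variables, and few nodes have vertices on both sides of the hyperplane. First we show how to keep the depth small.

A *branching tree* is a rooted tree whose nodes are faces of the cube. Its root is the cube, and each inner node $F$ has two children $F\cap(x_j=0)$ and $F\cap(x_j=1)$, for some variable $x_j$ that is free in $F$.

**Lemma 5.1.** *Let $Q\subseteq[0,1]^n$, and suppose that $\ell\leqslant0$ is valid for $Q\cap F$ for every leaf $F$ of a branching tree with $s$ inner nodes. Then a derivation from $Q$ of length at most $2m(n)s$ and depth at most $2(m(n)+n)$ establishes $\ell\leqslant0$.*

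**Proof.** Assume $s\geqslant1$, and take a peeling $f_1,\dots,f_m$ for $\ell$ with $m\leqslant m(n)$. For an inner node $F$, let *task* $(F,i)$ be to make $f_i\leqslant0$ valid on the intersection of the current result with $F$. We perform it in phase $i+\operatorname{ht}(F)-1$, where $\operatorname{ht}(F)$ is the height of the subtree at $F$. At that time the tasks $(F,i')$ with $i'<i$ are complete. So are the tasks $(F',i)$ for those children $F'$ of $F$ that are inner nodes.

Let $R$ be the result at the start of the phase. Then $R\cap F\subseteq K_{i-1}$, so $f_i\leqslant1$ on $R\cap F$. The face $\Phi=R\cap F\cap(f_i=1)$ meets neither child of $F$. It misses an inner child because $f_i\leqslant0$ holds there, and it misses a leaf because $\ell>0$ on $\Phi$.

The branching variable thus satisfies $0<x_j<1$ on $\Phi$, and one cut refutes $\Phi$. After this cut is lifted to $R\cap F$, the function $f_i$ is a cut. Lift these two cuts to $R$, and merge the derivations for all tasks of the phase.

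There are at most $m+n$ phases of two rounds each, and $ms$ tasks of two cuts each. The final result lies in $K_m$. ∎

Now fix $\ell=cx-\delta$. Permuting variables and replacing $x_i$ by $1-x_i$ preserve derivations, so we may assume $0\leqslant c_1\leqslant\dots\leqslant c_n$. Let $\nu$ be the number of 0/1-points with $\ell>0$.

A *$j$-block* is a face of the cube obtained by fixing $x_{j+1},\dots,x_n$. It is *safe* if all its vertices satisfy $\ell\leqslant0$, *void* if none does, and *mixed* otherwise. Let $M_j$ be the number of mixed $j$-blocks.

**Lemma 5.2.** *Uniformly in $c$ and $\delta$, the following hold.*

(a) $\sum_{j=1}^nj^4M_j=O(2^n/\sqrt n)$.

(b) *For every $\eta>0$ there is a $\gamma<2$ such that* $\sum_{j=1}^nj^4M_j\leqslant\eta(2^n-\nu)+O(\gamma^n)$.

**Proof.** Part (a) is the Littlewood–Offord estimate of Erdős [15], and we obtain both parts from its proof by random chains. Fix $j$ and put $k=n-j$. Identify a $j$-block with the vector $y\in\{0,1\}^k$ of its fixed coordinates, and let $s(y)$ be their contribution to $cx$. With $\sigma=c_1+\dots+c_j$, the block is safe if $s(y)\leqslant\delta-\sigma$, and mixed if $\delta-\sigma<s(y)\leqslant\delta$.

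Along a maximal chain $y_0<\dots<y_k$ in $\{0,1\}^k$, the value of $s$ grows by at least $c_j\geqslant\sigma/j$ in each step. So there is an index $a$ such that the safe members of the chain are the $y_i$ with $i<a$, and every mixed member has $a\leqslant i<a+j$. A uniformly random chain contains a given vector with $i$ ones with probability $1/\binom ki$. Therefore

$$M_j\leqslant\mathbb E\sum_{a\leqslant i<a+j}\binom ki,\qquad \mathbb E\sum_{i<a}\binom ki\leqslant2^{-j}(2^n-\nu). \tag{5}$$

The second inequality holds because its left-hand side counts the safe $j$-blocks. The first gives $M_j=O\big(j2^{n-j}/\sqrt{n-j+1}\big)$, which implies (a).

For (b), let $T$ be a positive integer. Choose $\varepsilon\in(0,1/4)$ so small that $\rho=(1+4\varepsilon)/(1-4\varepsilon)$ satisfies $\rho^T\leqslant3/2$. We may assume $n\geqslant2T/\varepsilon$. If $j>\varepsilon n/4$, then $M_j\leqslant2^{n-j}\leqslant2^{(1-\varepsilon/4)n}$. So let $j\leqslant\varepsilon n/4$, which implies $k\geqslant n/2$.

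If $a<(1/2-\varepsilon)k$, then $a+j\leqslant(1/2-\varepsilon/2)k$. By Hoeffding's inequality, the first sum in (5) is at most $2^ne^{-\varepsilon^2n/4}$.

If $a\geqslant(1/2-\varepsilon)k$, then $a-T\geqslant(1/2-2\varepsilon)k$, and so $\binom k{i+1}\leqslant\rho\binom ki$ for all $i\geqslant a-T$. Each of the $T$ binomial coefficients preceding $\binom ka$ is then at least $\frac23\binom ka$. Hence

$$\sum_{a\leqslant i<a+j}\binom ki\leqslant2\Big(\frac32\Big)^j\binom ka\leqslant\frac3T\Big(\frac32\Big)^j\sum_{i<a}\binom ki .$$

Taking expectations, we get

$$M_j\leqslant\frac3T\Big(\frac34\Big)^j(2^n-\nu)+2^ne^{-\varepsilon^2n/4}.$$

Since $\sum_jj^4(3/4)^j$ converges, (b) follows for $T$ large enough. ∎

**Theorem 5.3.** *There is a constant $\gamma<2$ with the following property. Let $c\in\mathbb Z^n$, let $cx\leqslant\delta$ be valid for $P_I$, and let $\nu$ be the number of 0/1-points that violate it. Then $cx\leqslant\delta$ has a cutting-plane proof from $Ax\leqslant b$ of depth $O(n^2)$ and length at most*

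$$\min\big\{\,\nu+O(2^n/\sqrt n),\ \ 2^n+O(\gamma^n)\,\big\}.$$

**Proof.** Let $j_0=\lfloor\sqrt n\rfloor$. Consider the branching tree whose inner nodes are the mixed $j$-blocks with $j>j_0$, where a $j$-block branches on $x_j$. Each leaf is safe, void, or a mixed $j_0$-block.

For each leaf $F$ we establish $\ell\leqslant0$ on $P\cap F$ by the following recursion.

- A safe block needs no cuts.
- A void $j$-block contains no integer point of $P$. By Lemma 2.2, it needs fewer cuts than it has vertices, and depth at most $j$.
- For a mixed $j$-block, treat its two $(j-1)$-blocks, and lift and merge their derivations. Then $\ell\leqslant0$ is a split cut for a polytope in $[0,1]^j$, and $2m(j)$ further cuts establish it.

Lift the derivations for all leaves to $P$ and merge them. The void blocks that were refuted are disjoint, so together they cost at most $\nu$ cuts. The depth so far is at most $n+\sum_{j\leqslant j_0}2m(j)=O(n^{3/2})$.

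Now apply Lemma 5.1 and append $cx\leqslant\delta$. The resulting proof has depth $O(n^2)$ and length at most

$$1+\nu+\sum_{j\leqslant j_0}2m(j)M_j+2m(n)\sum_{j>j_0}M_j .$$

For $j>j_0$ we have $m(n)=O(j^4)$. So the length is at most $1+\nu+C\sum_jj^4M_j$ for an absolute constant $C$. The two bounds follow from Lemma 5.2(a) and from Lemma 5.2(b) with $\eta=1/C$. ∎

## 6. Matching Lower Bounds

The term $\nu$ in Theorem 5.3 is needed for every inequality. We use the polytopes of Chvátal, Cook, and Hartmann [4], together with a midpoint argument of the kind applied to relaxations in [19] and to branch-and-bound trees in [13].

**Theorem 6.1.** *Let $c\in\mathbb Z^n$, and suppose that exactly $\nu$ points of $\{0,1\}^n$ violate $cx\leqslant\delta$. There is a polytope $P\subseteq[0,1]^n$ such that this inequality is valid for $P_I$ and each of its cutting-plane proofs has length at least $\nu$.*

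**Proof.** Let $V$ be the set of violating points, and put

$$P=\{x\in[0,1]^n\ \mid\ \|x-v\|_1\geqslant1/2\text{ for all }v\in V\}.$$

These constraints are linear on the cube. The polytope $P$ contains no point of $V$, but it contains the midpoint of any two distinct 0/1-points.

Consider a proof (1), and assign to each $v\in V$ the first inequality that it violates. Suppose that two points $v\neq v'$ are assigned to the $i$-th inequality. Their midpoint $y$ lies in $P$ and satisfies all earlier inequalities, so $c_iy\leqslant\delta_i'$. But $c_iv$ and $c_iv'$ are integers greater than $\lfloor\delta_i'\rfloor$, so $c_iy>\delta_i'$. This contradiction shows that the assignment is injective. ∎

The inequality $0\leqslant-1$ gives $L(n)\geqslant2^n$. If a nonempty integer hull is required, $\sum_ix_i\leqslant0$ gives the lower bound $2^n-1$.

The factor $n^2$ in Section 4 is also needed. Rothvoß and Sanità [21, Theorem 1] construct sets $X\subseteq\{0,1\}^n$ for which

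$$P=\operatorname{conv}\big(X\cup\{(\tfrac34,\dots,\tfrac34)\}\big)$$

has Chvátal rank $\Omega(n^2)$.

**Proposition 6.2.** *We have $m(n)=\Theta(n^2)$. The factors in Corollaries 4.2 and 4.3 and in Theorem 4.4 cannot be replaced by $o(n^2)$.*

**Proof.** For this polytope, some integral inequality $cx\leqslant\delta$ valid for $P_I$ requires depth, and hence length, $\Omega(n^2)$. Both $P\cap(x_1=0)$ and $P\cap(x_1=1)$ lie in $P_I$. So the inequality is a split cut, and one branching step proves it. For the same reason, $P\cap(cx\geqslant\delta+1)$ is refuted by the single cut $x_1$. Corollary 4.3 now gives $m(n)=\Omega(n^2)$. ∎

## 7. Concluding Remarks

We have counted inequalities and ignored the size of their coefficients. This loses little: by [5], the numbers in a cutting-plane proof can be reduced to a size polynomial in its length and in the size of the input. We make no claim about the time needed to find short proofs.

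Three questions remain. Lemma 2.2 and Theorem 6.1 show that the worst-case length for $0\leqslant-1$ is exactly $2^n$, but we do not know whether $L(n)=2^n$. Proposition 6.2 shows that Theorem 4.4 is tight when the number of steps is bounded, and leaves open the overhead for larger proofs. Finally, Theorem 4.4 allows general disjunctions in the cuts but branches only on variables, because the two sides of a general disjunction need not be faces and Lemma 2.1 does not apply to them.
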